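# The Bias Floor of Conformal Threshold Ridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Threshold ridge regression, with or without debiasing, has been proposed as a base predictor for conformal intervals in high dimensions. We ask how much thresholding and debiasing can shorten such intervals at best. For Gaussian designs with arbitrary covariance, dimension and signal, we prove that the excess prediction risk of threshold ridge regression is asymptotically no smaller than the squared bias of the minimum-norm interpolator, even under oracle tuning. This floor is attained for sparse signals. It also holds after debiasing when o(n) variables are retained. Without that restriction debiasing can go below the floor, but never below 9/16 of it, and for fixed tuning this bound holds at every sample size. As a consequence, under Gaussian noise, plain conformal ridge regression with K times the data is at most √(K/(K−1)) times as wide as optimally tuned conformal threshold ridge regression. This constant is sharp.

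*Key words and phrases:* Bias correction, Conformal prediction, Implicit regularization, Lower bound, Threshold ridge regression.

## 1. Introduction

Split conformal prediction turns any fitted predictor into an interval with finite-sample marginal coverage (Vovk et al., 2005; Lei et al., 2018). Its practical value therefore depends on its width, which is set by the base predictor.

Threshold ridge regression (ThRR) is an appealing base predictor, since it has a closed form and returns a sparse fit. Shao and Deng (2012) introduced it for fixed designs, and Zhang and Politis (2022) added a bias correction before the threshold. Wu et al. (in press) place the correction after the threshold and conformalize the result. They obtain oracle width for this procedure, DeCThRR, under conditions on the realized design. These works concern the projection of the regression vector onto the row space of the design. A conformal interval, however, is used at a new covariate outside that space. This raises a question: *under random sampling, what is the most that thresholding and debiasing can gain over plain ridge regression?*

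Existing lower bounds cover rotation-invariant procedures (Ng, 2004), rules that are linear in the response (Ayme and Loureiro, 2025), and spectral filters. Closest to our work, Wu et al. (2025) show that gradient descent retains the bias of the minimum-norm interpolator up to an unspecified constant, and Kim et al. (2026) give bias lower bounds for monotone spectral filters. None of these results applies to ThRR, which is nonlinear and uses the coordinate basis in order to exploit sparsity. Exact asymptotics are available for the risk of ridge regression (Hastie et al., 2022; Cheng and Montanari, 2024) and for its Lipschitz functionals when p/n and the spectrum are bounded (Han and Xu, 2023). Wang et al. (2020) study variable selection by thresholded bridge estimators for designs with i.i.d. entries. We know of no lower bound on the prediction risk of ThRR that holds for each covariance and each signal.

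We prove such a bound, with the sharp constant and with no condition on the dimension or the spectrum. In short, thresholding can remove the variance of ridge regression but none of its implicit bias.

Section 2 defines the procedures and the floor. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. All proofs are in the Supplementary Materials below.

## 2. Preliminaries

### 2.1 Split Conformal Prediction

The training data are $\mathbf X\in\mathbb R^{n\times p}$ and $y=\mathbf X\beta+\epsilon$. Given a vector $v$ fitted on them, the split conformal interval at $x$ is $x^\top v\pm\widehat q$. Here $\widehat q$ is the $\lceil(1-\alpha)(n_{\rm cal}+1)\rceil$-th smallest absolute residual in a calibration sample of size $n_{\rm cal}$. We use the following assumptions.

**A1** The observations are i.i.d., $Y_i=X_i^\top\beta+\epsilon_i$, and $X_i\sim N(0,\Sigma)$ for some positive semidefinite $\Sigma$.

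**A2** The noise $\epsilon_i$ is integrable and independent of $X_i$, with a symmetric unimodal density.

Define the excess risk $R(v)=(v-\beta)^\top\Sigma(v-\beta)$. A new residual is distributed as $\epsilon_1+\sqrt{R(v)}\,Z$, with $Z$ an independent standard normal variable. Let $W(r)$ be twice the $(1-\alpha)$-quantile of $|\epsilon_1+\sqrt r Z|$. This function is continuous and strictly increasing (Section S5), and $W(0)$ is the oracle width. For $N(0,\sigma^2)$ noise, $W(r)$ is proportional to $\sqrt{\sigma^2+r}$.

### 2.2 Threshold Ridge Regression

Let $\mathbf X=P\Lambda Q^\top$ be the thin singular value decomposition. For $h\ge0$, put
$$\Pi=QQ^\top,\qquad H_h=Q\Lambda^2(\Lambda^2+hI)^{-1}Q^\top,\qquad \widehat\theta_h=Q\Lambda(\Lambda^2+hI)^{-1}P^\top y .$$
Thus $\widehat\theta_h$ is the ridge estimator and $\widehat\theta_0$ is the minimum-norm least squares solution. Let $T_a(t)=t\,\mathbf 1(|t|>a)$ act on each coordinate. The intervals CThRR and DeCThRR of Wu et al. (in press) are built on, respectively,
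$$\widetilde\theta_{a,h}=T_a(\widehat\theta_h)\qquad\text{and}\qquad \check\theta_{a,h}=(I+\Pi-H_h)\widetilde\theta_{a,h}. \tag{2.1}$$
Indeed, $\Pi-H_h=hQ(\Lambda^2+hI)^{-1}Q^\top$ is their correction matrix. The estimator of Zhang and Politis (2022) is $T_a\{(I+\Pi-H_h)\widehat\theta_h\}$. We write CRR for the interval built on $\widehat\theta_h$.

### 2.3 Implicit Bias in High Dimensions

For $0<m<\operatorname{rank}\Sigma$, define $\kappa_m>0$, $b_m$ and $B_m$ by
$$\operatorname{tr}\{\Sigma(\Sigma+\kappa_mI)^{-1}\}=m,\qquad b_m=\Sigma(\Sigma+\kappa_mI)^{-1}\beta,\qquad B_m=R(b_m). \tag{2.2}$$
If $m\ge\operatorname{rank}\Sigma$, set $\kappa_m=B_m=0$. The number $\kappa_n$ is the familiar implicit penalty of $\widehat\theta_0$, and $b_n$ is the usual approximation to its mean (Hastie et al., 2022; Han and Xu, 2023). We call $B_m$ the *bias floor*. For $\Sigma=I_p$ it equals $(1-m/p)_+^2\|\beta\|^2$.

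Since $\Sigma(\beta-b_m)=\kappa_mb_m$, the Cauchy–Schwarz inequality gives
$$\kappa_m\langle b_m,\beta-v\rangle\le\{B_mR(v)\}^{1/2}\quad\text{for all }v, \tag{2.3}$$
with equality at $v=b_m$. To bound the risk from below, it therefore suffices to show that an estimator does not reach far in the single direction $b_m$.

## 3. The Bias Floor

### 3.1 A Finite-Sample Bound

The first result shows that neither bias correction removes the implicit bias.

**Theorem 1.** *Assume A1 and A2. Fix $h\ge0$, and let the threshold $a$ be any function of $\mathbf X$. Let $v$ be $\widetilde\theta_{a,h}$, $\check\theta_{a,h}$ or the Zhang–Politis estimator. Then, for all $n$, $p$, $\Sigma$ and $\beta$,*
$$\mathbb E R(v)\ \ge\ R(\mathbb Ev)\ \ge\ \tfrac9{16}\,B_{n+3}.$$

The floor is unchanged when $\Sigma$ and $\beta$ are rotated together. The bound is therefore the same for a signal with one nonzero coordinate as for any rotation of it.

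### 3.2 The Sharp Bound under Arbitrary Tuning

In practice $(a,h)$ is chosen by cross-validation, so we need bounds that hold for all tunings at once. These are asymptotic.

**A3** The noise law is fixed, with variance $\sigma^2\in(0,\infty)$. The triple $(p,\Sigma,\beta)$ may vary arbitrarily with $n$, subject to $\beta^\top\Sigma\beta=O(1)$. The integers $k=k_n\ge1$ and $m=m_n>n$ satisfy $m/n\to1$ and $(k+\sqrt n)/(m-n)\to0$.

Such an $m$ exists for every $k=o(n)$. The margin between $m$ and $n$ is what allows an arbitrary spectrum.

**Theorem 2.** *Under A1–A3,*

(i) $\displaystyle\inf_{a,h\ge0}R(\widetilde\theta_{a,h})\ge B_m-o_p(1)$;

(ii) $\displaystyle\inf\{R(\check\theta_{a,h}):a,h\ge0,\ \|\widetilde\theta_{a,h}\|_0\le k\}\ge B_m-o_p(1)$;

(iii) $\displaystyle\inf_{a,h\ge0}R(\check\theta_{a,h})\ge\tfrac9{16}B_m-o_p(1)$.

Part (ii) covers the sparse regime for which the method was designed; condition (C4) of Shao and Deng (2012) also keeps $o(n)$ variables. Its proof allows the retained set to be chosen by any rule, including an oracle. Section 4.2 shows that the restriction on its size cannot be dropped.

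The proofs bound a linear functional of the estimator, so they extend to convex combinations over $(a,h)$. For example, (i) and (iii) hold for soft thresholding at any level $\lambda$, which equals $\int_\lambda^\infty T_a\,\lambda a^{-2}\,da$.

The next theorem shows that the constant 1 in (i) and (ii) is attained.

**Theorem 3.** *Assume A1–A3, $\operatorname{rank}\Sigma>m$ and $\|\Sigma\|=O(\kappa_m)$. Suppose that $\kappa_m\sum_{j\notin\mathcal M}b_{m,j}^2\to0$ for some sets $\mathcal M$ with $|\mathcal M|\le k/2$. Take $h=0$, and let $a$ be the $(k+1)$-th largest of the $|\widehat\theta_{0,j}|$. Then*
$$R(\widetilde\theta_{a,0})=R(\check\theta_{a,0})=B_m+o_p(1).$$

The conditions hold when $\Sigma$ is diagonal and well conditioned, $\liminf p/n>1$, and $\beta$ has $o(n)$ nonzero entries. More generally, any problem with $\|\Sigma\|=O(\kappa_m)$ satisfies the sparsity condition after a rotation that takes $b_m$ to a coordinate axis.

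### 3.3 Interval Width

**Theorem 4.** *Assume A1–A3 and $n_{\rm cal}\to\infty$. Let $(a,h)$ be any function of the training data and the true parameters.*

*(i) We have*
$$\operatorname{Width}(\widehat C_{\rm CThRR})\ge W(B_m)-o_p(1),\qquad \operatorname{Width}(\widehat C_{\rm DeCThRR})\ge W(\tfrac9{16}B_m)-o_p(1).$$
*If at most $k$ variables are retained, $9/16$ can be replaced by 1.*

*(ii) Fix $K>1$. Let $\widehat\theta^{(N)}$ be plain ridge regression on $N=\lceil Kn\rceil$ observations with penalty $(N-m)\kappa_m$. Then*
$$\sigma^2+R(\widehat\theta^{(N)})\le\frac K{K-1}(\sigma^2+B_m)+o_p(1). \tag{3.1}$$
*For Gaussian noise it follows that*
$$\operatorname{Width}(\widehat C^{(N)}_{\rm CRR})\le\sqrt{\frac K{K-1}}\ \operatorname{Width}(\widehat C_{\rm CThRR})+o_p(1), \tag{3.2}$$
*and the same holds for DeCThRR with at most $k$ retained variables. No deterministic choice of ridge penalty gives a smaller constant in (3.2) for all problems.*

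With ten times the data, plain ridge regression is thus within 5.5% of the best CThRR width, however sparse the signal and however large $p$. The Lasso admits no such comparison. For isotropic designs it needs about $s\log p$ observations to learn an $s$-sparse signal (Bickel et al., 2009), whereas ridge regression needs order $p$.

Part (i) also gives a necessary condition: either threshold procedure can reach the oracle width only if $B_m\to0$. In that case, by (3.1), plain ridge regression approaches the oracle width as $K$ grows. The conditions B1–B6 of Wu et al. (in press) appear in a supplement that we have not seen, and we make no claim about them. Under A1–A3, however, any sufficient condition for oracle width must force $B_m\to0$.

## 4. Examples

### 4.1 Independent Features

Let $\Sigma=I_p$, let the noise be Gaussian, and let $\beta$ have one nonzero entry, equal to $3\sigma$. Table 1 evaluates the limits in Theorems 3 and 4; it is not a simulation. Its last three columns use the ratios of dimension to training size in the synthetic experiments of Wu et al. (in press).

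Table 1: Limiting interval width divided by the oracle width.

| $p/n$ | 2 | 6.25 | 12.5 | 18.75 |
|---|---|---|---|---|
| Best CThRR, or best DeCThRR with $o(n)$ variables | 1.80 | 2.71 | 2.94 | 3.01 |
| Lower bound for every DeCThRR | 1.51 | 2.14 | 2.30 | 2.35 |
| Predictor $v=0$ | 3.16 | 3.16 | 3.16 | 3.16 |
| Conformal Lasso | 1 | 1 | 1 | 1 |

ThRR identifies the correct variable here. The loss arises because its coefficient is shrunk by the factor $n/p$.

### 4.2 Debiasing Can Go Below the Floor

**Proposition 1.** *There are a constant $c>0$, a sequence of problems satisfying A1–A3, and deterministic tunings $(a,h)$ such that $R(\check\theta_{a,h})\le B_m-c$ with probability tending to one.*

In this example DeCThRR beats every tuning of CThRR. By Theorem 2(ii), it can do so only by retaining a number of variables that is not $o(n)$. The best constant in Theorem 2(iii) therefore lies in $[9/16,1)$.

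## 5. Conclusion

Under Gaussian sampling, thresholding improves ridge regression at most down to the implicit bias $B_m$. The correction $\Pi-H_h$ addresses the explicit penalty $h$, and it leaves at least $9/16$ of that floor in place. Oracle width in general requires a further step, such as refitting on the selected variables or rescaling the coefficients as in Bühlmann (2013).

We have not determined the best constant in Theorem 2(iii), and we give no rates for the $o_p(1)$ terms. Non-Gaussian designs also remain open, although the proof of Theorem 1 uses Gaussianity only through reflection symmetry and Lemma 1.

## Supplementary Materials

Write $\Gamma=\mathbf X\mathbf X^\top$, $A_\gamma=\gamma\Sigma(I+\gamma\Sigma)^{-1}$ and $D(\gamma)=\operatorname{tr}A_\gamma$, so that $D(1/\kappa_m)=m$. We use the notation and inequality
$$\langle u,v\rangle_+:=\sum_j(u_jv_j)_+\le\tfrac14\|u+v\|^2 .$$
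"With high probability" means with probability tending to one.

### S1. Proof of Theorem 1

Dereziński et al. (2020) approximate $\mathbb E\Pi$ under a stable rank condition. We need a one-sided bound without conditions, which follows from Gaussian integration by parts.

**Lemma 1.** *If $\operatorname{rank}\Sigma\ge n+2$, then $\mathbb E\operatorname{tr}\Gamma^{-1}$ is finite and $D(\mathbb E\operatorname{tr}\Gamma^{-1})\le n+3/2$. If $\operatorname{rank}\Sigma>n+3$, then $\mathbb E\Pi\preceq\Sigma(\Sigma+\kappa_{n+3}I)^{-1}$.*

*Proof.* In an eigenbasis of $\Sigma$, we have $\Gamma=\sum_i\lambda_iz_iz_i^\top$ with independent $z_i\sim N(0,I_n)$. For $\eta>0$, put $U=(\Gamma+\eta I)^{-1}$, $t=\operatorname{tr}U$ and $\pi_{i,l}=\lambda_iz_i^\top U^lz_i$. Then
$$\sum_i\pi_{i,1}\le n,\qquad \sum_i\pi_{i,2}\le t,\qquad \sum_i\pi_{i,3}\le t^2 .$$
For smooth $g$, the divergence of $z_i\mapsto g(t)Uz_i$ is $g(t)(t-t\pi_{i,1}-\pi_{i,2})-2g'(t)\pi_{i,3}$. Take $g(t)=t/(1+\lambda_it)$ and integrate by parts. After multiplying by $\lambda_i$ and rearranging,
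$$\mathbb E\Big[\frac{\lambda_it^2}{1+\lambda_it}\Big]=\mathbb E\big[t\pi_{i,1}+\lambda_ig(t)\pi_{i,2}+2\lambda_ig'(t)\pi_{i,3}\big].$$
We have $\lambda_ig\le1$ and $\lambda_ig'\le1/(4t)$. Summing over $i$ gives $\mathbb E[tD(t)]\le(n+3/2)\mathbb Et$. The function $tD(t)$ is convex, so $D(\mathbb Et)\le n+3/2$. Letting $\eta\downarrow0$ proves the first claim, since $D(\infty)=\operatorname{rank}\Sigma$.

Changing the sign of one principal coordinate preserves the law of $\mathbf X$, so $\mathbb E\Pi$ is diagonal in this basis. Let $\Gamma_i=\Gamma-\lambda_iz_iz_i^\top$ and $t_i=\mathbb E\operatorname{tr}\Gamma_i^{-1}$. The first claim, applied without $\lambda_i$, gives $D(t_i)\le n+5/2$, and hence $t_i\le1/\kappa_{n+3}$. Finally, $\Pi_{ii}=\xi/(1+\xi)$ with $\xi=\lambda_iz_i^\top\Gamma_i^{-1}z_i$. Jensen's inequality gives $\mathbb E\Pi_{ii}\le\lambda_it_i/(1+\lambda_it_i)$. ∎

**Lemma 2.** *Let $A=\Sigma(\Sigma+\kappa I)^{-1}$ with $\kappa>0$, $b=A\beta$ and $\zeta=\beta-b$. Define*
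$$\Psi(M_1,M_2)=\tfrac14\|b\|^2+\tfrac34b^\top M_1b+b^\top M_2\zeta+\tfrac14\zeta^\top M_2\zeta .$$

*(a) If $0\preceq H\preceq\Pi$, then $\langle b,H\beta\rangle_+$ and $\langle(I+\Pi-H)b,H\beta\rangle_+$ are both at most $\Psi(\Pi,H)$.*

*(b) If $M_1,M_2$ are diagonal in an eigenbasis of $\Sigma$ and $0\preceq M_1,M_2\preceq A$, then $\Psi(M_1,M_2)\le\langle b,\beta\rangle-\frac34R(b)/\kappa$.*

*Proof.* (a) Since $H^2\preceq H\preceq\Pi$ and $\Pi H=H$,
$$\|b+H\beta\|^2\le\|b\|^2+2b^\top H\beta+\beta^\top H\beta\le4\Psi(\Pi,H),$$
$$\|(I+\Pi-H)b+H\beta\|^2=\|b+\Pi b+H\zeta\|^2\le4\Psi(\Pi,H).$$

(b) Let $c_i$ be the eigenvalues of $A$ and $\beta_i$ the coordinates of $\beta$ in the eigenbasis. Since $b_i\zeta_i\ge0$,
$$\Psi(M_1,M_2)\le\Psi(A,A)=\sum_i\beta_i^2\big(\tfrac14c_i+\tfrac34c_i^2\big).$$
The claim follows from $\langle b,\beta\rangle=\sum_i\beta_i^2c_i$ and $R(b)/\kappa=\sum_i\beta_i^2c_i(1-c_i)$. ∎

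*Proof of Theorem 1.* We may assume $\operatorname{rank}\Sigma>n+3$. Take $\kappa=\kappa_{n+3}$ in Lemma 2. The estimators are integrable by Lemma 1.

Given $\mathbf X$, the vector to be thresholded is $H\beta+\xi$. Here $H=H_h$ for (2.1), and $H=2H_h-H_h^2$ for the Zhang–Politis estimator; in both cases $0\preceq H\preceq\Pi$. Each $\xi_j$ is a linear combination of the $\epsilon_i$. Convolution preserves symmetric unimodality (Wintner, 1938), so $\xi_j$ is either zero or has a symmetric unimodal density $f$. For $\mu\ge0$,
$$\mathbb ET_a(\mu+\xi_j)=\int_a^\infty t\{f(t-\mu)-f(t+\mu)\}\,dt\in[0,\mu], \tag{S1}$$
because the integrand is nonnegative and the integral equals $\mu$ at $a=0$.

Thus thresholding multiplies each conditional mean by a number in $[0,1]$. Lemma 2(a) gives $\mathbb E(\langle b,v\rangle\mid\mathbf X)\le\Psi(\Pi,H)$ for all three estimators.

By sign symmetry, $\mathbb EH$ is diagonal in the eigenbasis. By Lemma 1, $\mathbb EH\preceq\mathbb E\Pi\preceq A$. Since $\Psi$ is affine, Lemma 2(b) gives $\kappa\langle b,\beta-\mathbb Ev\rangle\ge\frac34B_{n+3}$. Now apply (2.3) and Jensen's inequality. ∎

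### S2. A Gaussian Approximation

We use the Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2014, Theorem II.1 and equation (21)). Let the matrix $G$ and the vectors $g,g'$ have independent standard normal entries. For compact sets $\mathcal W,\mathcal U$ and continuous $\psi$, put
$$\phi_1=\min_{w\in\mathcal W}\max_{u\in\mathcal U}\{u^\top Gw+\psi(w,u)\},$$
$$\phi_2=\min_{w\in\mathcal W}\max_{u\in\mathcal U}\{\|w\|u^\top g'-\|u\|w^\top g+\psi(w,u)\}.$$
Then $\mathbb P(\phi_1<c)\le2\mathbb P(\phi_2\le c)$. If the sets are convex and $\psi$ is convex-concave, then also $\mathbb P(\phi_1>c)\le2\mathbb P(\phi_2\ge c)$.

The next lemma is a weak form of the approximation of Han and Xu (2023), and it uses the localization method of Miolane and Montanari (2021). We include a proof because we need it for arbitrary spectra. Put
$$V=\sigma^2+\beta^\top\Sigma\beta,\qquad L_\gamma=\sigma^2+R(A_\gamma\beta)\le V,$$
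$$\Phi(\gamma)=\|A_\gamma\beta\|^2+\gamma L_\gamma=\beta^\top A_\gamma\beta+\gamma\sigma^2 .$$
The function $\Phi$ is $V$-Lipschitz, and $\|A_\gamma\beta-A_{\gamma'}\beta\|^2\le V|\gamma-\gamma'|$.

**Lemma 3.** *Assume A1, with independent $N(0,\sigma^2)$ noise for a fixed $\sigma\ge0$, and $V=O(1)$. Let $h=h_n\ge0$ be deterministic, and let $\sqrt n\ll\Delta\ll n$. Suppose that $D(\gamma)+h\gamma$ takes the values $n-\Delta$, $n$, $n+\Delta$ at $\gamma_-$, $\gamma_h$, $\gamma_+$, where $\gamma_+=O(1)$ and $\gamma_+-\gamma_-\to0$.*

*(a) $F_h:=y^\top(\Gamma+hI)^{-1}y=\Phi(\gamma_h)+o_p(1)$.*

*(b) There is a vector $u\sim N(A_{\gamma_h}\beta,C)$, with $\operatorname{tr}C\le\gamma_hV$ and $\|C\|=O(1/\Delta)$, that has the following property. If deterministic sets $\mathcal S_n$ satisfy $\mathbb P(u\in\mathcal S_n)\to1$, then $\operatorname{dist}(\widehat\theta_h,\mathcal S_n)=o_p(1)$.*

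*(c) If $\sigma>0$, $\gamma_h=1$ and $\liminf h/n>0$, then $\sigma^2+R(\widehat\theta_h)\le(n/h)L_1+o_p(1)$.*

*Proof.* The case $V=0$ is trivial. If $h=0$, then $\operatorname{rank}\Sigma>n$, and for fixed $n$ all quantities are continuous at $h=0$. We may then replace $h$ by a sufficiently small positive number. So assume $h>0$.

For $v$ in the range of $\Sigma$, let $w(v)=(\Sigma^{1/2}(v-\beta),\sigma)\in\mathbb R^{p+1}$. The ridge estimator minimizes $F(v)=\|v\|^2+\|Gw(v)\|^2/h$, where $G$ is standard Gaussian, and the minimum is $F_h$. Since $\|x\|^2/h=\max_u(u^\top x-h\|u\|^2/4)$, the comparison objective is
$$f(v)=\|v\|^2+h^{-1}\big(\|g'\|\|w(v)\|-g^\top w(v)\big)_+^2 .$$
For each deterministic closed set $E$,
$$\mathbb P(\min_EF<c)\le2\mathbb P(\min_Ef\le c),\qquad \mathbb P(\min F>c)\le2\mathbb P(\min f\ge c). \tag{S2}$$
To reduce to compact sets, first restrict to $\|v\|^2\le|c|+1$, which changes none of these events. Then restrict $u$ to a ball and let its radius increase to infinity.

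For $\gamma\in\{\gamma_-,\gamma_+\}$, write $D=D(\gamma)$ and
$$d=\operatorname{tr}A_\gamma^2,\qquad \nu=D+h\gamma-d+\Delta/2\ge\Delta/2,\qquad\tau^2=L_\gamma/\nu .$$
Let $v_\gamma$ minimize $\|v\|^2+\gamma\|w(v)-\tau g\|^2$, and put $w_\gamma=w(v_\gamma)$. With $g_1$ denoting the first $p$ entries of $g$,
$$v_\gamma\sim N\big(A_\gamma\beta,\ \gamma\tau^2A_\gamma(I-A_\gamma)\big),\qquad w_\gamma=w(A_\gamma\beta)+\tau(A_\gamma g_1,0).$$
Since $\|w(A_\gamma\beta)\|^2=\nu\tau^2$, $\tau\to0$ and $d,D,\nu=O(n)$, Chebyshev's inequality gives
$$\|w_\gamma\|^2=\tau^2\{\nu+d+O_p(\sqrt n)\},\qquad g^\top w_\gamma=\tau\{D+O_p(\sqrt n)\},$$
$$\|v_\gamma\|^2=\|A_\gamma\beta\|^2+\gamma\tau^2\{D-d+O_p(\sqrt n)\}+o_p(1).$$

*Upper bound.* Take $\gamma=\gamma_+$, so that $\nu+d=n+3\Delta/2$. Then $\|g'\|\|w_\gamma\|\le\tau\{n+3\Delta/4+O_p(\sqrt n)\}$. Hence $\|g'\|\|w_\gamma\|-g^\top w_\gamma\le\tau h\gamma$ with high probability, and
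$$f(v_\gamma)\le\|A_\gamma\beta\|^2+\gamma\tau^2\{\nu-\Delta/2+O_p(\sqrt n)\}+o_p(1)\le\Phi(\gamma_+)+o_p(1). \tag{S3}$$

*Lower bound.* Take $\gamma=\gamma_-$, so that $\nu+d=n-\Delta/2$. Then $\tau\|g'\|\ge\|w_\gamma\|$ with high probability. Use $x_+^2/h\ge2\gamma\tau x-h\gamma^2\tau^2$. For all $v$, with $w=w(v)$,
$$f(v)\ge\ell(v)+2\gamma(\|w\|\|w_\gamma\|-w^\top w_\gamma),$$
where
$$\ell(v)=\|v\|^2+2\gamma w^\top(w_\gamma-\tau g)-h\gamma^2\tau^2 .$$
By the definition of $v_\gamma$, the gradient of $\ell$ vanishes there. So $\ell(v)=\ell(v_\gamma)+\|v-v_\gamma\|^2$, and
$$\ell(v_\gamma)=\|A_\gamma\beta\|^2+\gamma\tau^2\{\nu+\Delta/2+O_p(\sqrt n)\}+o_p(1)\ge\Phi(\gamma_-)-o_p(1).$$
If $\sigma>0$, put $\omega=\|w\|/\|w_\gamma\|$. The last coordinate of $w-\omega w_\gamma$ is $\sigma(1-\omega)$, so
$$2(\|w\|\|w_\gamma\|-w^\top w_\gamma)=\|w-\omega w_\gamma\|^2/\omega\ge\sigma^2(\omega-1)^2/\omega .$$
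Hence, uniformly in $v$, and omitting the last term if $\sigma=0$,
$$f(v)\ge\Phi(\gamma_-)-o_p(1)+\|v-v_{\gamma_-}\|^2+\gamma_-\sigma^2(\omega-1)^2/\omega. \tag{S4}$$

*Conclusion.* Part (a) follows from (S2)–(S4), because $\Phi(\gamma_+)-\Phi(\gamma_-)\to0$.

For (b), take $u=v_{\gamma_-}+(A_{\gamma_h}-A_{\gamma_-})\beta$. This is within $o(1)$ of $v_{\gamma_-}$, and its covariance obeys the stated bounds. On $E=\{v:\operatorname{dist}(v,\mathcal S_n)\ge\delta\}$, (S4) gives $\min_Ef\ge\Phi(\gamma_h)+\delta^2-o_p(1)$. By (S2) and (a), $\min_EF>\min F$ with high probability, and then $\widehat\theta_h\notin E$.

For (c), we have $\gamma_-\to1$, $\nu\ge h\gamma_-$ and $L_{\gamma_-}\le L_1/\gamma_-^2$. Hence $\|w_{\gamma_-}\|^2\le(n/h)L_1+o_p(1)$. On $E=\{v:\|w(v)\|^2\ge(n/h)L_1+\delta\}$, the last term of (S4) is bounded away from zero with high probability. Again $\widehat\theta_h\notin E$ with high probability. ∎

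### S3. Thresholding a Gaussian Vector

Hard thresholding is discontinuous, so an approximation in Euclidean distance does not pass through it directly. The next lemma is a form of (S1) that is uniform in $a$ and stable under perturbation.

**Lemma 4.** *Let $u\sim N(\mu,C)$ and let $v$ be deterministic. Suppose that $\|v\|$, $\|\mu\|$ and $\operatorname{tr}C$ are bounded and $\|C\|\to0$. For each fixed $\rho\in(0,1)$,*
$$\sup_{a\ge0}\ \sup_{\|u'-u\|\le\rho}\langle v,T_a(u')\rangle\le\langle v,\mu\rangle_++\sqrt\rho\,\|v\|\big(2+\sqrt{\operatorname{tr}C}\big)+o_p(1).$$

*Proof.* After changing signs of coordinates, assume that all $v_j\ge0$. Put $\delta=\sqrt\rho$, $a'=a/(1+\delta)$ and
$$\chi_a(t)=\min\{t_+,(1+1/\delta)(t-a)_+\},\qquad \psi_a(t)=\chi_{a'}(t)-\chi_a(-t).$$
The function $\psi_a$ is nondecreasing and $(1+1/\delta)$-Lipschitz, and $T_a\le\psi_a$. Therefore
$$\langle v,T_a(u')\rangle\le\langle v,\psi_a(u)\rangle+2\sqrt\rho\,\|v\|.$$

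Each process $a\mapsto\langle v,\chi_a(\pm u)\rangle$ decreases to zero and has a bounded continuous mean. By the Gaussian Poincaré inequality, its variance is at most $(1+1/\delta)^2\|v\|^2\|C\|\to0$. Given $\eta>0$, choose a bounded number of grid points between which the mean changes by at most $\eta$. Chebyshev's inequality at those points, with monotonicity between them, shows that the process is uniformly within $\eta+o_p(1)$ of its mean. Hence
$$\sup_a|\langle v,\psi_a(u)-\mathbb E\psi_a(u)\rangle|=o_p(1).$$

It remains to prove that $\mathbb E\psi_a(x)\le\mu_++\delta s$ for a scalar $x\sim N(\mu,s^2)$. Summing over coordinates and applying Cauchy–Schwarz then gives the lemma. The case $s=0$ is immediate, and by monotonicity we may assume $\mu\ge0$. Write
$$\psi_a(x)=\{\chi_{a'}(x)-\chi_{a'}(-x)\}+\{\chi_{a'}(-x)-\chi_a(-x)\}.$$
The first term is odd in $x$ and lies in $[0,x]$ for $x\ge0$. As in (S1), its mean is at most $\mu$. Next,
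$$0\le\chi_{a'}(t)-\chi_a(t)\le t\,\mathbf 1\{a'<t\le(1+\delta)^2a'\},$$
and on $t>0$ the density of $-x$ is at most that of $N(0,s^2)$. With $\varphi$ the standard normal density, the second term therefore has mean at most $2s\log(1+\delta)\sup_zz^2\varphi(z)\le\delta s$. ∎

### S4. Proofs of Theorems 2 and 3

*Normalization.* We may assume $\operatorname{rank}\Sigma>m$, since otherwise $B_m=0$. Rescaling the covariates, and $\beta$ inversely, changes neither the risks nor the families (2.1). So assume $\kappa_m=1$, and write $A=A_1$ and $b=A\beta$. Then $\|b\|^2\le V$.

Choose $\Delta$ with $k+\sqrt n\ll\Delta\ll m-n$. For every $h$, the function $D(\gamma)+h\gamma$ is concave and increasing. Its inverse is therefore convex on $[0,m]$, and it is at most 1 there. Thus $\gamma_+\le1$ and $\gamma_+-\gamma_-\le2\Delta/(m-n)\to0$. Lemma 3 now applies to every deterministic sequence $h$. It also applies with $\sigma=0$ to any of the signals $\beta'\in\{b,\beta-b,\beta\}$, for which the estimator is $H_h\beta'$ and $F_h=\beta'^\top H_h\beta'$.

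*Reduction to Gaussian noise.* All the estimators are functions of $(\mathbf X^\top\mathbf X,\mathbf X^\top\epsilon)$. The law of this pair is unchanged by an independent rotation of $\epsilon$. We may therefore take $\epsilon=\sigma_nz$, where $z\sim N(0,I_n)$ is independent of $\mathbf X$ and $\sigma_n\to\sigma$ in probability. Let $\widehat\theta^\circ_h$ be the ridge estimator with noise $\sigma z$. Lemma 1 gives $\mathbb E\operatorname{tr}\Gamma^{-1}\le1$ for large $n$, so
$$\sup_h\|\widehat\theta_h-\widehat\theta_h^\circ\|\le|\sigma_n-\sigma|(z^\top\Gamma^{-1}z)^{1/2}=o_p(1).$$

*Reduction to finitely many penalties.* Fix $\rho\in(0,1)$. Choose $0=h_0<\dots<h_J=\infty$ with $\gamma_{h_j}=(1-j/J)\gamma_0$, and set $F_\infty=0$. For $h\in[h_j,h_{j+1}]$, diagonalizing $\Gamma$ and using Lemma 3(a) gives
$$\|\widehat\theta^\circ_h-\widehat\theta^\circ_{h_j}\|^2\le F_{h_j}-F_{h_{j+1}}\le V/J+o_p(1).$$
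The same bound holds for $H_hb$. Take $J$ fixed and large. Then, with high probability, for every $h$ there is a $j<J$ such that
$$\|\widehat\theta_h-\widehat\theta^\circ_{h_j}\|\le\rho/2,\qquad\|(H_h-H_{h_j})b\|\le\rho. \tag{S5}$$
Also $\sup_h\|\widehat\theta_h\|^2\le V+o_p(1)$. Below, constants in $O(\cdot)$ depend only on $\sup_nV$.

*Proof of Theorem 2(i).* For $\gamma\le1$, we have $\langle b,A_\gamma\beta\rangle_+\le\|b\|\|A_\gamma\beta\|\le\|b\|^2$. For a large constant $c$ depending only on $\sup_nV$, let
$$\mathcal S_n=\{u:\ \langle b,T_a(u')\rangle\le\|b\|^2+c\sqrt\rho\ \text{ whenever }a\ge0\text{ and }\|u'-u\|\le\rho\}.$$
By Lemma 4, for each $h_j$ the Gaussian vector of Lemma 3(b) lies in $\mathcal S_n$ with high probability. So $\operatorname{dist}(\widehat\theta^\circ_{h_j},\mathcal S_n)=o_p(1)$. By (S5), with high probability every $\widehat\theta_h$ is within $\rho$ of a point of $\mathcal S_n$. Since $\langle b,\beta-b\rangle=B_m$,
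$$\inf_{a,h}\langle b,\beta-\widetilde\theta_{a,h}\rangle\ge B_m-c\sqrt\rho .$$
As $\rho$ is arbitrary, (2.3) proves (i). ∎

*Proof of Theorem 2(ii).* Write $x_{\mathcal M}$ for the restriction of $x$ to $\mathcal M$, and put $\|x\|_*=\max_{|\mathcal M|\le2k}\|x_{\mathcal M}\|$. For $\xi\sim N(0,C)$ with $C$ as in Lemma 3(b),
$$\mathbb E\|\xi\|_*^4\le2k\sum_j\mathbb E\xi_j^4\le6k\|C\|\operatorname{tr}C=O(k/\Delta)\to0 .$$
The norm $\|\cdot\|_*$ is 1-Lipschitz. With $\gamma=\gamma_{h_j}$, Lemma 3(b) therefore gives
$$\|\widehat\theta^\circ_{h_j}-A_\gamma\beta\|_*+\|H_{h_j}b-A_\gamma b\|_*+\|\Pi b-A_{\gamma_0}b\|_*=o_p(1). \tag{S6}$$
If the retained set $\mathcal M$ has at most $k$ elements, (S5) and (S6) yield, uniformly in $(a,h)$,
$$\langle b,\check\theta_{a,h}\rangle=\langle(I+\Pi-H_h)b,(\widehat\theta_h)_{\mathcal M}\rangle\le\langle(I+A_{\gamma_0}-A_\gamma)b,A_\gamma\beta\rangle_++O(\rho)+o_p(1).$$
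The first term on the right is at most $\frac14\|\{A+A_{\gamma_0}A+A_\gamma(I-A)\}\beta\|^2$. These matrices commute, and the one in braces lies between $0$ and $2A$. The term is therefore at most $\|b\|^2$, and we conclude as in (i). ∎

*Proof of Theorem 2(iii).* Given $\mathbf X$, the vector $\widehat\theta^\circ_{h_j}$ is Gaussian. Its mean satisfies $\|H_{h_j}\beta\|^2\le\beta^\top\Pi\beta\le V+o_p(1)$. Its covariance has trace at most $\sigma^2\operatorname{tr}\Gamma^{-1}$ and norm at most $\sigma^2\|\Gamma^{-1}\|$. By Markov's inequality, $\operatorname{tr}\Gamma^{-1}\le\rho^{-1/2}$ with probability at least $1-\sqrt\rho$.

Also $\|\Gamma^{-1}\|=o_p(1)$. To see this, write $\Gamma=G^\top\Sigma G\succeq G^\top AG$, with $G$ a standard Gaussian $p\times n$ matrix. Apply the min-max theorem with $\psi=0$, $\mathcal W$ the unit sphere of $\mathbb R^n$, and $\mathcal U$ the image of the unit ball under $A^{1/2}$. Then $\phi_1$ is the least singular value of $A^{1/2}G$, and
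$$\phi_2\ge\|A^{1/2}g'\|-\|g\|=\sqrt m-\sqrt n-O_p(1)\to\infty .$$

We can thus apply Lemma 4 conditionally on $\mathbf X$, with $v=(I+\Pi-H_{h_j})b$. Combine it with (S5) and Lemma 2(a). With probability at least $1-\sqrt\rho-o(1)$,
$$\sup_{a,h}\langle b,\check\theta_{a,h}\rangle\le\max_{j<J}\Psi(\Pi,H_{h_j})+O(\rho^{1/4}).$$
Lemma 3(a) for the three noiseless signals, together with polarization, gives $\Psi(\Pi,H_{h_j})=\Psi(A_{\gamma_0},A_{\gamma_{h_j}})+o_p(1)$. By Lemma 2(b), this is at most $\langle b,\beta\rangle-\frac34B_m+o_p(1)$. Let $\rho\downarrow0$ and apply (2.3). ∎

*Proof of Theorem 3.* After normalization, $\|\Sigma\|\le c$ for a constant $c$. Then
$$\frac nm=\frac{D(\gamma_0)}{D(1)}\le\frac{\gamma_0(1+c)}{1+c\gamma_0},$$
which forces $\gamma_0\to1$. By (S6), $\|\widehat\theta_0-b\|_*=o_p(1)$.

At least $k/2$ of the $k+1$ largest coordinates of $\widehat\theta_0$ in absolute value lie outside $\mathcal M$. Hence $a\sqrt{k/2}\le\|\widehat\theta_0-b\|_*+\|b_{\mathcal M^c}\|=o_p(1)$. Consider separately the retained coordinates, the discarded ones in $\mathcal M$, and the rest. This gives
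$$\|\widetilde\theta_{a,0}-b\|\le2\|\widehat\theta_0-b\|_*+a\sqrt{k/2}+\|b_{\mathcal M^c}\|=o_p(1).$$
Since $\|\Sigma\|\le c$, we get $R(\widetilde\theta_{a,0})=B_m+o_p(1)$. The correction vanishes at $h=0$. ∎

### S5. Proof of Theorem 4

Let $\mathcal G_r(t)=\mathbb P(|\epsilon_1+\sqrt rZ|\le t)$, which is continuous in $(r,t)$. The variable $\epsilon_1+\sqrt rZ$ is symmetric and unimodal, so $\mathcal G_r$ is strictly increasing wherever it is below 1. A shift of this variable cannot increase the probability of $[-t,t]$ (Anderson, 1955), and a large shift decreases it. Thus $\mathcal G_r(t)$ is strictly decreasing in $r$ for $t>0$. It follows that the quantiles are jointly continuous in $r$ and the level, and that $W$ is strictly increasing.

Conditionally on the training data, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathcal G_{R(v)}(\widehat q)=1-\alpha+o_p(1)$. So, for bounded deterministic $r_n\ge0$, the bound $R(v)\ge r_n-o_p(1)$ implies $2\widehat q\ge W(r_n)-o_p(1)$. The same holds for upper bounds. Part (i) now follows from Theorem 2.

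For (3.1), first suppose that $\operatorname{rank}\Sigma>m$, and normalize so that $\kappa_m=1$. With sample size $N$ and $h=N-m$, we have $\gamma_h=1$ and $\gamma_+-\gamma_-\le2\Delta/h\to0$. Since $N/h\to K/(K-1)$, Lemma 3(c) gives (3.1) for Gaussian noise. For other noise, the coupling in Section S4 adds $(\sigma_N-\sigma)\mathbf X^\top(\Gamma+hI)^{-1}z$ to the estimator. Its $\Sigma$-norm is $o_p(1)$, by Lemma 3(c) with $\beta=0$.

If instead $r=\operatorname{rank}\Sigma\le m$, the estimator is least squares on $r$ Gaussian features. Under the same coupling its risk is $\sigma_N^2$ times a variable distributed as $\chi^2_r/\chi^2_{N-r+1}$, with independent numerator and denominator. This is at most $\sigma^2/(K-1)+o_p(1)$, which proves (3.1). Together with (i), it gives (3.2).

For sharpness, take $\Sigma=I_p$, $p=\lceil(1+\delta)n\rceil$ and $\beta=\delta^{-1/2}e_1$, where $0<\delta<K-1$. By Theorem 3 with $k=2$, ThRR attains the risk $\delta/(1+\delta)^2+o_p(1)$. For plain ridge regression with any deterministic penalty, we use the standard isotropic risk formula (Dicker, 2016; Hastie et al., 2022). It shows that each subsequential limit of $\sigma^2+R$ equals
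$$\frac{\sigma^2+(1-c)^2/\delta}{1-c^2(1+\delta)/K}$$
for some effective shrinkage factor $c\in[0,1]$. As $\delta\downarrow0$, the minimum over $c$ tends to $\sigma^2K/(K-1)$, while $\sigma^2+R$ tends to $\sigma^2$ for ThRR. ∎

### S6. Proof of Proposition 1

Take standard normal noise and three independent blocks of features:

1. one standard normal feature, with coefficient 1;
2. $\lfloor n/4\rfloor$ independent standard normal features, each replaced by $J$ identical copies scaled by $J^{-1/2}$;
3. $n^2$ independent features of variance $1/(100n)$.

All coefficients in blocks 2 and 3 are zero. Let $h=tn$ for a small constant $t>0$.

The ridge coefficients in blocks 1 and 3 are almost surely nonzero and do not depend on $J$. Those in block 2 are proportional to $J^{-1/2}$. We can therefore choose $a=a_n$ small, and then $J=J_n$ large, so that with high probability the threshold deletes exactly block 2.

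Let $x$ be the first column of $\mathbf X/\sqrt n$, and let $S$ be the Gram matrix of block 2 divided by $n$. Then
$$\bar\Gamma:=\Gamma/n=xx^\top+M+o_p(1),\qquad M=S+0.01I,$$
in operator norm. With high probability the nonzero eigenvalues of $S$ lie in $[0.2,3]$, since their extremes converge to $1/4$ and $9/4$. The first coordinate of $\check\theta=\check\theta_{a,h}$ is
$$\check\theta_1=x^\top\{I+t\bar\Gamma^{-1}(\bar\Gamma+tI)^{-1}(\bar\Gamma-S)\}(\bar\Gamma+tI)^{-1}y/\sqrt n .$$
The noise contributes $o_p(1)$ to this expression. Expanding in $t$,
$$\check\theta_1=x^\top\bar\Gamma^{-1}x-t\,x^\top\bar\Gamma^{-2}S\bar\Gamma^{-1}x+O(t^2)+o_p(1).$$
Put $q_l=x^\top M^{-l}x$. By the Sherman–Morrison formula, the coefficient of $t$ is, up to $o_p(1)$,
$$(1+q_1)^{-2}\Big\{\frac{q_2}{1+q_1}\,x^\top M^{-2}Sx-x^\top M^{-3}Sx\Big\}.$$
Since $x$ is independent of $S$, each quadratic form is within $o_p(1)$ of the corresponding normalized trace. Thus, with high probability, $q_1\le101$, $q_2\ge7400$ and $x^\top M^{-2}Sx\ge0.08$. Also $M^{-3}S\preceq5M^{-2}S$. The coefficient of $t$ is therefore bounded below by a positive constant.

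Here $\kappa_m$ is bounded above and away from zero, $\|\Sigma\|=1$, and $b_m$ is a multiple of $e_1$. The first step in the proof of Theorem 3 gives
$$b_{m,1}=\widehat\theta_{0,1}+o_p(1)=x^\top\bar\Gamma^{-1}x+o_p(1).$$
Hence $\sqrt{B_m}=1-b_{m,1}=(1+q_1)^{-1}+o_p(1)$, which is bounded away from zero.

Block 2 of $\check\theta$ comes only from the correction and has norm $O(t)$, so it contributes $O(t^2)$ to the risk. Block 3 has bounded norm and contributes $o_p(1)$. Altogether,
$$R(\check\theta)\le B_m-c_1t+c_2t^2+o_p(1)$$
for positive constants $c_1,c_2$. Taking $t$ small proves the claim. ∎

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society 6*, 170–176.

Ayme, A. and B. Loureiro (2025). Breaking the curse of dimensionality for linear rules: optimal predictors over the ellipsoid. arXiv:2509.21174.

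Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics 37*, 1705–1732.

Bühlmann, P. (2013). Statistical significance in high-dimensional linear models. *Bernoulli 19*, 1212–1242.

Cheng, C. and A. Montanari (2024). Dimension free ridge regression. *The Annals of Statistics 52*, 2879–2912.

Dereziński, M., F. Liang, Z. Liao, and M. W. Mahoney (2020). Precise expressions for random projections: Low-rank approximation and randomized Newton. *Advances in Neural Information Processing Systems 33*.

Dicker, L. H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli 22*, 1–37.

Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in ℝⁿ. In *Geometric Aspects of Functional Analysis*, pp. 84–106. Springer.

Han, Q. and X. Xu (2023). The distribution of ridgeless least squares interpolators. arXiv:2307.02044.

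Hastie, T., A. Montanari, S. Rosset, and R. J. Tibshirani (2022). Surprises in high-dimensional ridgeless least squares interpolation. *The Annals of Statistics 50*, 949–986.

Kim, J., H. Fu, P. Bartlett, J. D. Lee, and J. Wu (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.

Lei, J., M. G'Sell, A. Rinaldo, R. J. Tibshirani, and L. Wasserman (2018). Distribution-free predictive inference for regression. *Journal of the American Statistical Association 113*, 1094–1111.

Miolane, L. and A. Montanari (2021). The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *The Annals of Statistics 49*, 2313–2335.

Ng, A. Y. (2004). Feature selection, L1 vs. L2 regularization, and rotational invariance. *Proceedings of the 21st International Conference on Machine Learning*.

Shao, J. and X. Deng (2012). Estimation in high-dimensional linear models with deterministic design matrices. *The Annals of Statistics 40*, 812–831.

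Thrampoulidis, C., S. Oymak, and B. Hassibi (2014). The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.

Vovk, V., A. Gammerman, and G. Shafer (2005). *Algorithmic Learning in a Random World*. Springer.

Wang, S., H. Weng, and A. Maleki (2020). Which bridge estimator is the best for variable selection? *The Annals of Statistics 48*, 2791–2823.

Wintner, A. (1938). *Asymptotic Distributions and Infinite Convolutions*. Edwards Brothers.

Wu, Jiamei, P. Shang, Y. Tang, L. Kong, B. Jiang, and L. Kong (in press). Efficient prediction intervals via debiased conformal threshold ridge regression. *Statistica Sinica*. doi:10.5705/ss.202025.0383.

Wu, Jingfeng, P. L. Bartlett, S. M. Kakade, J. D. Lee, and B. Yu (2025). Risk comparisons in linear regression: Implicit regularization dominates explicit regularization. arXiv:2509.17251.

Zhang, Y. and D. N. Politis (2022). Ridge regression revisited: Debiasing, thresholding and bootstrap. *The Annals of Statistics 50*, 1401–1422.
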